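# A Square-Root Law for the Size of an Epistemic Congress

Claude

*Autonomous unpublished manuscript*

> *… no political problem is less susceptible of a precise solution than that which relates to the number most convenient for a representative legislature. (Federalist Paper No. 55)*
> — James Madison

**Abstract.** Revel, Lin, and Halpern showed, for two families of competence levels, that a congress formed by the $k$ most competent of $n$ independent voters is most accurate when $k$ is linear in $n$. Their size is tuned to the competences. We ask which size is best when it must be fixed knowing only how the voters rank. We judge a size by the share of the best congress's advantage over a coin toss that it retains on every population whose members are at least as good as chance. The answer is exact: the unique optimal size is the odd integer closest to the expected margin of a referendum among $n$ fair coins, which is about $\sqrt{2n/\pi}$. Minimax regret gives about $\sqrt{2n/\ln n}$. In contrast, when competences are known and drawn from any fixed distribution, an optimal size that tends to infinity must be linear, and we characterize the distributions for which this happens. We conclude by finding the optimal lottery over sizes and, asymptotically, the optimal voting rule on any number of seats.

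## 1 Introduction

The best-known formulas for the size of a legislature are sublinear in the population. Taagepera (1972) proposed a cube-root law, and Auriol and Gary-Bobo (2012) and Margaritondo (2021) argued for a square-root law. These derivations charge a price for representatives, in money or in communication time.

Revel, Lin, and Halpern (2021) removed the price and asked only which congress is most likely to decide a binary issue correctly. Even when the most competent citizens can be identified and seated, they found that a constant fraction of the population should serve. Accuracy alone therefore seems unable to justify a small congress.

Their optimum, however, is chosen after the competences have been observed. A constitution fixes the number of seats in advance, and the same number must serve for issues that everyone understands a little and for issues that only a few understand at all. Even a perfect method for ranking citizens does not reveal which of these situations holds. This suggests our question: *how large should an epistemic congress be when the ranking of the voters is known but their competences are not?*

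### 1.1 Our Contribution

We keep independent votes, free seats, and the selection of the top $k$ voters. The *advantage* of a congress is its probability of being right minus its probability of being wrong. The *guarantee* of a size is the worst ratio between its advantage and that of the best size in hindsight, over all populations with competences at least $1/2$.

We compute the guarantee of every size exactly (Theorem 1). It is maximized by the odd integer closest to
$$m_n=\mathbb E|\xi_1+\dots+\xi_n|\sim\sqrt{2n/\pi},$$
where the $\xi_i$ are independent fair signs. This size guarantees $\Theta(n^{-1/4})$, while a cube-root congress guarantees $\Theta(n^{-1/3})$ and a linear one only $\Theta(n^{-1/2})$. Two other worst-case criteria also give sublinear sizes (Theorem 2).

We then show that no fixed distribution produces such a law when competences are observed (Theorem 3). Provided some voters beat chance, the optimal size is linear with high probability exactly when $\Pr[p\ge1-\delta]=o(1/\ln(1/\delta))$. Otherwise, a dictator is optimal with nonvanishing probability along a sequence of population sizes. This replaces the support and Lipschitz assumptions of Revel et al. by a necessary and sufficient condition.

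Finally, we consider other institutions that use only the ranking. The best lottery over sizes has an explicit guarantee, asymptotic to $4/\ln n$ (Theorem 4). The best rule on $k$ seats guarantees asymptotically $(n/k+\frac14\ln n)^{-1/2}$, and simple majority is exactly optimal among these rules if and only if $k\le m_n$ (Theorem 5).

### 1.2 Related Work

The trade-off between the size and the quality of a jury was studied by Karotkin and Paroush (2003). Magdon-Ismail and Xia (2018) select one representative per group and find a linear optimum when voting costs are fixed. McMurray (2013) and Karge (2026) study participation above a competence threshold. Karge determines the threshold with the best error exponent for a known distribution, and shows that a population-independent filter must hurt some populations. We determine the smallest worst-case loss that a choice of size must incur.

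Majorities of the top $k$ voters are also known as restricted majority rules. Berend and Sapir (2003) compute the probability that such a rule is optimal under a specified prior on competences. With known competences, the best rule weights votes by log-odds (Nitzan and Paroush, 1982). Its advantage is a total variation distance, for which Kontorovich (2024) gives a Euclidean upper bound. Our Lemma 3 refines that bound.

The square-root behavior of pivot probabilities and margins goes back to Penrose (1946), who used it to measure voting power. Auriol and Gary-Bobo (2012) also consider an uninformed designer, but with preferences, randomly drawn representatives, and costly seats. A geometric mean as the best deterministic choice, improved to a logarithmic ratio by randomization, is a familiar pattern from online search (El-Yaniv et al., 2001). Likewise, inverse-square-root weights are the standard witness of the $\sqrt{\ln n}$ gap between the Euclidean and Lorentz norms.

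The closest work is that of Revel et al. (2021). We use their model, and the first half of our proof of Lemma 2 uses their two-seat recursion and double-counting argument. To our knowledge, the worst-case choice of a size from the ranking alone has not been studied.

## 2 Model

There are $n$ voters with competences $p_{(1)}\ge\dots\ge p_{(n)}$. Their votes $x_i\in\{-1,1\}$ are independent, and voter $i$ casts the correct vote $x_i=1$ with probability $p_{(i)}$. We call $b_i=\mathbb E x_i=2p_{(i)}-1$ her *edge*. A congress of size $k$ follows the majority of the top $k$ voters. As Revel et al. observe, even sizes never help, so all congress sizes below are odd. The advantage and the error of a congress are
$$A_k(b)=\mathbb E\,\mathrm{sgn}(x_1+\dots+x_k),\qquad \mathrm{err}_k(b)=\tfrac12(1-A_k(b)).$$
Let $K^\star$ be the smallest maximizer of $A_k(b)$, and let $A^\star(b)$ and $\mathrm{err}^\star(b)$ be its advantage and error.

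More generally, a *rule* is a function $f:\{-1,1\}^n\to[-1,1]$ with $f(-x)=-f(x)$, so that it treats the two alternatives alike. It selects $1$ with probability $(1+f(x))/2$. Its advantage $A_f(b)=\mathbb Ef(x)$ is affine in each $b_i$, vanishes at $b=0$, and satisfies
$$\partial_iA_f(b)=\tfrac12\,\mathbb E\big[f(x^{i\to1})-f(x^{i\to-1})\big].\tag{1}$$
In particular, $A_k$ is nondecreasing in each edge. Let $T(b)=\max_fA_f(b)\ge A^\star(b)$. When all $|b_i|<1$, this maximum is attained by $\mathrm{sgn}\sum_i x_i\,\mathrm{artanh}\,b_i$ (Nitzan and Paroush, 1982).

Except in Section 3.3, we take $n$ odd and consider the populations
$$\mathcal B_n=\{b:1\ge b_1\ge\dots\ge b_n\ge0\}.$$
Some lower bound on edges is needed, since on $(1,-1,\dots,-1)$ every congress with $k\ge3$ is always wrong. The *guarantee* of a rule is
$$\rho(f)=\inf_{b\in\mathcal B_n\setminus\{0\}}\frac{A_f(b)}{A^\star(b)},$$
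and $\rho_n(k)$ denotes the guarantee of the congress of size $k$.

For odd $k$, let $c_k=\binom{k-1}{(k-1)/2}2^{-(k-1)}$ be the probability that $k-1$ fair coins tie. For any $j$, let $m_j=\mathbb E|\xi_1+\dots+\xi_j|$. We use the following standard facts for odd $k$, the last being Wallis' inequalities:
$$m_k=m_{k+1}=kc_k,\qquad \frac{c_{k+2}}{c_k}=\frac{k}{k+1},\qquad \frac{m_{k+2}}{m_k}=\frac{k+2}{k+1},\qquad \frac{2k}{\pi}\le m_k^2\le\frac{2(k+1)}{\pi}.\tag{2}$$
We also use Hoeffding's inequality in the form $\mathrm{err}_k\le\exp(-s_k^2/(2k))$, valid when $s_k=b_1+\dots+b_k\ge0$.

## 3 Optimal Congress Size

Two kinds of population pull the size in opposite directions. A *lone expert* among coin tossers, $b=(1,0,\dots,0)$, matters only when her colleagues tie. Hence $A_k=c_k$, and small congresses are best.

In a *homogeneous* population $b=(\beta,\dots,\beta)$, the best rule is the majority of all voters. Writing $a_k(\beta)$ for the advantage of size $k$ in this population, (1) gives
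$$a_k(\beta)=m_k\int_0^\beta(1-t^2)^{(k-1)/2}\,dt.\tag{3}$$

Our key lemma says that no population is worse than a mixture of these two.

**Lemma 1.** *For every $b\in\mathcal B_n$ and odd $k\le n$, there are $\beta,\theta\in[0,1]$ such that*
$$A_k(b)\ge(1-\theta)\,a_k(\beta)+\theta c_k\qquad\text{and}\qquad T(b)\le(1-\theta)\,a_n(\beta)+\theta.$$

*Proof.* Let $\beta=b_k$. Draw a vector $B$ with independent coordinates, where $B_i\in\{\beta,1\}$ has mean $b_i$ for $i\le k$, and $B_i=b_i$ for $i>k$. Since advantages are affine in each coordinate, $A_f(b)=\mathbb EA_f(B)$ for every rule $f$. Let $\theta$ be the probability that some $B_i$ exceeds $\beta$.

On that event, one of the first $k$ voters is infallible. Monotonicity and symmetry of majority give $A_k(B)\ge c_k$, and trivially $A_f(B)\le1$.

Off that event, $A_k(B)=a_k(\beta)$ and every $B_i$ lies in $[0,\beta]$. Votes with edges $B_i$ can then be simulated from votes with edge $\beta$ by independent sign flips. Applying these flips and then $f$ is again a rule, so $A_f(B)\le T(\beta,\dots,\beta)=a_n(\beta)$. Taking expectations and maximizing over $f$ proves the lemma. ∎

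### 3.1 Unknown Competences

**Theorem 1.** *For all odd $k\le n$,*
$$\rho_n(k)=\min\Big\{c_k,\ \frac{m_k}{m_n}\Big\}.$$
*The same formula holds if the benchmark $A^\star$ is replaced by $T$. The unique maximizer is the odd integer closest to $m_n$. It equals $\sqrt{2n/\pi}+O(1)$, and its guarantee is $(1+o(1))(2/(\pi n))^{1/4}$.*

*Proof.* Let $\rho$ denote the minimum in the statement. By (3), $a_k(\beta)/m_k\ge a_n(\beta)/m_n$. Lemma 1 therefore gives
$$A_k(b)\ge\rho\,\big[(1-\theta)a_n(\beta)+\theta\big]\ge\rho\,T(b)\ge\rho\,A^\star(b).$$
Conversely, the lone expert has $A_k/A^\star=c_k$, and homogeneous populations have $A_k/A^\star\to m_k/m_n$ as $\beta\to0$. This proves the formula for both benchmarks.

We now compare $k$ with $k+2$, using $c_{k+2}=m_k/(k+1)$.

- If $k+1<m_n$, both terms defining $\rho_n(k+2)$ exceed $m_k/m_n$, so $\rho_n(k+2)>\rho_n(k)$.
- If $k+1>m_n$, both terms defining $\rho_n(k)$ exceed $c_{k+2}$, so $\rho_n(k+2)<\rho_n(k)$.

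The case $k+1=m_n$ cannot occur, because $m_n=\frac{3\cdot5\cdots n}{2\cdot4\cdots(n-1)}$ has an odd numerator. Thus the odd integer closest to $m_n$ is the unique maximizer. The asymptotic statements follow from (2). ∎

The theorem does not rely on infallible voters. The population $(h,0,\dots,0)$ gives the ratio $c_k$ for every $h>0$, so capping competences at any $H>1/2$ changes nothing.

Nor does it rely on a deterministic adversary. Suppose competences are drawn i.i.d. from an unknown distribution on $[1/2,1]$, and we compare $\mathbb EA_k$ with $\mathbb EA^\star$. The lower bound survives averaging, and homogeneous populations come from point masses. A distribution with mass $\delta$ at $1$ and the rest at $1/2$ gives $\mathbb EA_k=n\delta c_k+O(\delta^2)$ and $\mathbb EA^\star=n\delta+O(\delta^2)$ as $\delta\to0$. The worst ratio is therefore again $\rho_n(k)$.

### 3.2 Other Measures of Loss

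A designer might instead care about the difference between error probabilities, or about their orders of magnitude. Neither choice restores the linear law. The following is proved in Appendix A.1.

**Theorem 2.** *As $n\to\infty$, the following hold.*

- *Every size minimizing the worst-case regret $\sup_{b\in\mathcal B_n}(\mathrm{err}_k-\mathrm{err}^\star)$ equals $(1+o(1))\sqrt{2n/\ln n}$.*
- *Fix $0<h<1$. With constants depending only on $h$,*
$$\inf_{b\in\mathcal B_n,\ b_1\le h}\frac{\ln(1/\mathrm{err}_k)}{\ln(1/\mathrm{err}^\star)}=\Theta\Big(\min\Big\{\frac1{\sqrt k},\frac kn\Big\}\Big).$$
*Hence every size maximizing this quantity is $\Theta(n^{2/3})$.*

### 3.3 Known Competences

We now return to the setting of Revel et al., where competences are drawn i.i.d. from a fixed distribution $\mathcal D$ and are observed before the size is chosen. One might hope that a sufficiently heavy tail near $1$ would yield a square-root or cube-root law. It cannot.

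Two cases are immediate. If $\mathcal D$ has an atom at $1$, then $K^\star=1$ with probability tending to one. If $\Pr[p>1/2]=0$, then $A_k(b)\le A_k(b_1,\dots,b_1)\le b_1$, so $K^\star=1$ always. The next theorem covers all other distributions.

**Theorem 3.** *Let $\mathcal D$ be a distribution on $[0,1)$ with $\Pr[p>1/2]>0$.*

- *If $\Pr[p\ge1-\delta]\ln(1/\delta)\to0$ as $\delta\to0$, then $\Pr[K^\star\ge\alpha n]\to1$ for some $\alpha>0$.*
- *Otherwise, $\limsup_{n\to\infty}\Pr[K^\star=1]>0$.*

*In particular, if $K^\star\to\infty$ in probability, then $K^\star=\Theta(n)$ with probability tending to one.*

*Proof.* Let $V=\ln\frac1{1-p}$, $G(t)=\Pr[V\ge t]$, and $\phi(t)=tG(t)$. The condition in the first item says that $\phi(t)\to0$ as $t\to\infty$. A congress of size $2j-1$ errs whenever its $j$ weakest members do. This observation and a union bound give, respectively,
$$\mathrm{err}_{2j-1}\ge e^{-jV_{(j)}},\qquad \Pr[V_{(j)}\ge t]\le\binom njG(t)^j\le\Big(\frac{enG(t)}j\Big)^j.\tag{4}$$

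Suppose first that $\phi(t)\to0$. Choose $\eta>0$ with $\Pr[2p-1\ge\eta]\ge3\eta$, and let $\gamma=\eta^3/2$. With probability tending to one, at least $2\eta n$ voters have edge at least $\eta$. Hoeffding's inequality, applied to an odd size between $\eta n$ and $2\eta n$, then gives $\mathrm{err}^\star\le e^{-\gamma n}$. On this event, $K^\star=2j-1$ forces $V_{(j)}\ge\gamma n/j$, and by (4),
$$\Pr[V_{(j)}\ge\gamma n/j]\le\big(e\,\phi(\gamma n/j)/\gamma\big)^j.$$
Choose $\alpha>0$ such that $e\phi(t)/\gamma\le1/2$ for all $t\ge\gamma/\alpha$. For $j\le\alpha n$ the last bound is at most $2^{-j}$, and for each fixed $j$ it tends to zero. By dominated convergence, its sum over $j\le\alpha n$ tends to zero. This proves the first item.

Suppose now that $\limsup\phi(t)>0$. Then there are a constant $C$ and arbitrarily large $t$ such that
$$\phi(t)>0\qquad\text{and}\qquad\phi(s)\le C\phi(t)\ \text{ for all }s\le t.$$
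This is clear if $\phi$ is bounded. Otherwise, take $t\le N$ with $\phi(t)\ge\frac12\sup_{[0,N]}\phi$ and let $N\to\infty$, noting that $t\ge\phi(t)$.

For such $t$ we have $G(t/j)\le CjG(t)$ for all $j\ge1$. Set $n=\lfloor1/(6eCG(t))\rfloor$, which tends to infinity with $t$. By (4), the probability that the $i$th largest of $n-1$ draws of $V$ is at least $t/(i+1)$ is at most $(2eCnG(t))^i\le3^{-i}$. These bounds sum to at most $1/2$.

For each voter, before sorting, consider the event that she has $V\ge t$ and that, for every $i$, the $i$th largest value among the others is below $t/(i+1)$. These $n$ events are disjoint, and each has probability at least $G(t)/2$. On any of them, $jV_{(j)}<t\le V_{(1)}$ for all $j\ge2$, so (4) gives $\mathrm{err}_{2j-1}>e^{-t}\ge\mathrm{err}_1$. Hence $\Pr[K^\star=1]\ge nG(t)/2$, which tends to $1/(12eC)$. ∎

The first item applies whenever $\mathbb E\ln\frac1{1-p}<\infty$. This includes every beta distribution, and in particular random draws from $\mathcal U(0,1)$, which Revel et al. replaced by their expected order statistics.

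## 4 Can Lotteries or Weighted Votes Outperform the Square-Root Congress?

We return to unknown competences and give the designer more freedom. The main tool is a sharp bound on how much two additional seats can matter.

**Lemma 2.** *For $b\in\mathcal B_n$ and odd $k\le n-2$,*
$$|A_{k+2}(b)-A_k(b)|\le\frac{A_k(b)}{k+1}.$$

*Proof.* Write $k=2\ell+1$, $\beta=b_k$, $P_\pm=\Pr[x_1+\dots+x_k=\pm1]$, and $\Delta=P_+-P_-$. The new members change the decision only by overturning a margin of one, so
$$2(A_{k+2}-A_k)=(1+b_{k+1})(1+b_{k+2})P_--(1-b_{k+1})(1-b_{k+2})P_+.\tag{5}$$

Pair each outcome of margin $-1$ with the $\ell+1$ outcomes obtained by correcting one wrong vote. Each outcome of margin $1$ occurs in $\ell+1$ pairs. Since $(1-\beta)(1+b_i)\ge(1+\beta)(1-b_i)$ for $i\le k$, summing over pairs gives $(1-\beta)P_+\ge(1+\beta)P_-$. Equivalently, $\beta(P_++P_-)\le\Delta$.

The right side of (5) is nondecreasing in $b_{k+1},b_{k+2}\in[0,\beta]$. It is therefore at least $-\Delta$ and at most $2\beta(P_++P_-)-(1+\beta^2)\Delta\le\Delta$.

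It remains to show that $(\ell+1)\Delta\le A_k$. Both sides are affine in each of $b_1,\dots,b_k$, so it suffices to check the vertices of $[0,1]^k$. At a vertex there are $r$ infallible voters and $k-r$ fair coins, and
$$P_+=\binom{k-r}{\ell}2^{-(k-r)},\qquad P_-=\binom{k-r}{\ell+1}2^{-(k-r)}=\Big(1-\frac r{\ell+1}\Big)P_+.$$
Thus $(\ell+1)\Delta=rP_+$. If $Y$ is the sum of the coins, then by symmetry $A_k=\Pr[|Y|<r]$. This event consists of the $r$ values $1-r,3-r,\dots,r-1$, each of probability at least $\Pr[Y=1-r]=P_+$. ∎

By Lemma 2 and (2), $A_k/c_k$ is nondecreasing and $A_k/m_k$ is nonincreasing in $k$. So for all odd $j,k\le n$,
$$A_k\ge\kappa(k,j)A_j,\qquad\text{where}\quad\kappa(k,j)=\begin{cases}c_k/c_j&\text{if }j\le k,\\ m_k/m_j&\text{if }j\ge k.\end{cases}\tag{6}$$
Let $b^{j,\beta}$ be the population whose first $j$ edges equal $\beta$ and whose other edges vanish. By (1), $A_k(b^{j,\beta})\sim\beta c_k\min\{j,k\}$ as $\beta\to0$. On these populations, $A_k/A_j\to\kappa(k,j)$ for all $k$ simultaneously.

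### 4.1 Congresses of Random Size

**Theorem 4.** *The best guarantee of a lottery over congress sizes is exactly $1/M_n$, where*
$$M_n=1+\frac14\sum_{i=1}^{(n-1)/2}\frac1i=\frac14\ln n+O(1).$$
*It is attained by giving each odd $k<n$ mass $\frac1{2(k+1)}$, adding mass $\frac12$ to each of $k=1$ and $k=n$, and normalizing.*

*Proof.* All sums below are over odd indices. The sequence $A_1,A_3,\dots,A_n$ travels from $A_1$ up to $A^\star$ and then down to $A_n$. By Lemma 2,
$$2A^\star\le A_1+A_n+\sum_{k<n}|A_{k+2}-A_k|\le A_1+A_n+\sum_{k<n}\frac{A_k}{k+1}.$$
The coefficients on the right sum to $2M_n$, so the stated lottery guarantees $1/M_n$.

For the converse, fix $k$. As $j$ grows, $\kappa(k,j)$ rises to $1$ and then falls. By (2), $|\kappa(k,j+2)-\kappa(k,j)|=\kappa(k,j+2)/(j+1)$ on both sides of the peak. Hence
$$2=\kappa(k,1)+\kappa(k,n)+\sum_{j<n}\frac{\kappa(k,j+2)}{j+1}.$$
If a lottery $(\lambda_k)$ guarantees $\rho$, the populations $b^{j,\beta}$ show that $\sum_k\lambda_k\kappa(k,j)\ge\rho$ for every $j$. Averaging the last identity over the lottery gives $2\ge2M_n\rho$. ∎

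### 4.2 Arbitrary Rules

Let $R_n(k)$ be the supremum of $\rho(f)$ over all rules, possibly randomized, that use only the votes of the top $k$ voters.

**Theorem 5.** *Let $k\le n$ be odd.*

- *Simple majority is optimal, that is, $R_n(k)=\rho_n(k)$, if and only if $k\le m_n$.*
- *As $k\to\infty$, uniformly in $n\ge k$,*
$$R_n(k)=(1+o(1))\Big(\frac nk+\frac{\ln n}4\Big)^{-1/2}.$$
*The same asymptotic formula holds with benchmark $T$. In particular, $R_n(n)\sim2/\sqrt{\ln n}$.*

*Proof of the first item.* On homogeneous populations, no rule on $k$ votes has advantage above $a_k(\beta)$. Letting $\beta\to0$ gives $R_n(k)\le m_k/m_n$, which equals $\rho_n(k)$ when $k\le m_n$.

If $k>m_n$, then $\rho_n(k)=c_k=\kappa(k,1)<1$, while $\kappa(k,j)>c_k$ for every odd $j$ with $3\le j\le n$. Follow the top voter with probability $\varepsilon$ and the congress otherwise. By (6), this rule guarantees at least $\min_j[(1-\varepsilon)\kappa(k,j)+\varepsilon\kappa(1,j)]$, which exceeds $c_k$ for small $\varepsilon>0$. ∎

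The second item is proved in Appendix A.2. The rule that attains it is a weighted vote in which near-ties are settled by lot. The member of rank $i$ receives a common base weight $\sqrt n/k$ and a bonus of order $1/\sqrt i$.

## 5 Discussion

In the same model of independent voters and free seats, the optimal congress is linear for a designer who observes the competences and has about $\sqrt{2n/\pi}$ members for a cautious designer who knows only their order. For a population of 330 million, the latter is about 14,500 seats. The same number is the threshold up to which equal votes are optimal within the chamber.

These conclusions have the usual limits of worst-case analysis. The hard populations are those in which most voters are close to chance, and they may depend on $n$. The guarantees tend to zero, although Theorem 5 shows that this is unavoidable for every rule based on the ranking alone. The exponent also depends on the scale of loss: it is $1/2$ for both criteria based on probabilities, and $2/3$ for the one based on their logarithms.

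Two questions remain open. The first is the exact value of $R_n(k)$ for $k>m_n$. The second is how much information about competences, for example from past votes, a designer needs before a linear congress becomes the better choice.

## Appendix

## A Missing Proofs

### A.1 Proof of Theorem 2

*First item.* Let $g_n(k)=\min_{\beta\in[0,1]}[a_k(\beta)+1-a_n(\beta)]$. Lemma 1 gives
$$1-2(\mathrm{err}_k-\mathrm{err}^\star)=1-A^\star+A_k\ge\min\{c_k,g_n(k)\},$$
and either the lone expert or a homogeneous population attains equality. We must therefore maximize $\min\{c_k,g_n(k)\}$.

For $k<n$, (3) shows that the minimum defining $g_n(k)$ is attained at the $\beta\in(0,1)$ satisfying
$$(1-\beta^2)^{(n-k)/2}=m_k/m_n.$$
The Condorcet Jury Theorem says that $a_k(\beta)$ is strictly increasing in odd $k$ for $0<\beta<1$. Hence $g_n(k)$ is strictly increasing over odd $k<n$, whereas $c_k$ is strictly decreasing.

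Suppose $k=n^{1/2+o(1)}$. Then $\beta^2\sim\ln n/(2n)$ by (2). Since $k\beta^2\to0$, we have $a_k(\beta)\sim m_k\beta$. Also,
$$1-a_n(\beta)\le m_n\int_\beta^1\frac t\beta(1-t^2)^{(n-1)/2}\,dt=\frac{m_n(1-\beta^2)^{(n+1)/2}}{(n+1)\beta}\le\frac{m_k}{n\beta}=o(m_k\beta).$$
Thus $g_n(k)/c_k\sim k\sqrt{\ln n/(2n)}$.

Fix $0<\varepsilon<1$ and take odd $k_\pm\sim(1\pm\varepsilon)\sqrt{2n/\ln n}$. For large $n$ we have $g_n(k_-)<c_{k_-}$ and $g_n(k_+)>c_{k_+}$. By monotonicity, every maximizer lies in $[k_-,k_+]$.

*Second item.* Recall that $s_k=b_1+\dots+b_k$, and let $L_k=1+s_k^2/k$. We first show that $\ln(1/\mathrm{err}_k)=\Theta(L_k)$. The lower bound follows from $\mathrm{err}_k\le1/2$ and Hoeffding's inequality.

For the upper bound, let $P$ be the law of the top $k$ votes, and let $Q$ be the product law with edges $b_i-s_k/k\in[-h,h]$. Under $Q$, the margin $S=x_1+\dots+x_k$ has mean zero. Its variance $\sigma^2$ is at least $1$, since $S$ is odd. Therefore $\mathbb E_QS^4\le3\sigma^4+4\sigma^2\le7\sigma^4$, and Hölder's inequality gives $\mathbb E_Q|S|\ge\sigma/\sqrt7$. Since
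$$\tfrac12\mathbb E_Q|S|=\mathbb E_Q\big[|S|\,\mathbf 1_{S<0}\big]\le\sigma\sqrt{Q(S<0)},$$
we obtain $Q(S<0)\ge1/28$. By Cauchy–Schwarz,
$$\frac1{28^2}\le P(S<0)\,\mathbb E_P\Big[\Big(\frac{dQ}{dP}\Big)^2\Big]=\mathrm{err}_k\prod_{i\le k}\Big(1+\frac{(s_k/k)^2}{1-b_i^2}\Big)\le\mathrm{err}_k\exp\Big(\frac{s_k^2}{k(1-h^2)}\Big),$$
as required.

It remains to compare $L_k$ with $\max_jL_j$. For $j\le k$, we have $L_j\le1+s_j\le1+s_k\le2\sqrt k\,L_k$. For $j>k$, the ordering gives $s_j\le js_k/k$, so $L_j\le(n/k)L_k$.

Both bounds are tight up to constants. The homogeneous population with edge $h$ has $L_k/L_n=\Theta(k/n)$. If $j$ is the largest odd integer at most $\sqrt k$, the population with $j$ edges equal to $h$ and the rest zero has $L_k\le2$ and $L_j=\Theta(\sqrt k)$. ∎

### A.2 Missing Portion of the Proof of Theorem 5

We need an upper bound on $T$ with the correct constant. The first inequality below strengthens the bound $T(b)\le\|b\|_2$ of Kontorovich (2024).

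**Lemma 3.** *For $b\in\mathcal B_n$, with $b_{n+1}=0$,*
$$T(b)\le\mathbb E\Big|\sum_ib_i\xi_i\Big|\le\sum_{j=1}^n(b_j-b_{j+1})\,m_j.$$

*Proof.* The second inequality is the triangle inequality applied to $\sum_ib_i\xi_i=\sum_j(b_j-b_{j+1})(\xi_1+\dots+\xi_j)$.

For the first, assume by continuity that $b_1<1$. Let $v_i=\mathrm{artanh}\,b_i$ and $f(x)=\mathrm{sgn}(v\cdot x)$, so that $T(b)=A_f(b)$. Consider the path $b_i(t)=\tanh(tv_i)$ for $t\in[0,1]$. Along it, the law of the votes has density proportional to $e^{t\,v\cdot x}$ with respect to fair signs.

Put $Y_i=\sum_{j\ne i}v_j\xi_j$ and $\chi_i(y)=\frac12[\mathrm{sgn}(y+v_i)-\mathrm{sgn}(y-v_i)]$. The function $\chi_i$ is even and nonincreasing in $|y|$. By (1) and the symmetry of $Y_i$,
$$\partial_iA_f(b(t))=\frac{\mathbb E[\chi_i(Y_i)\cosh(tY_i)]}{\mathbb E\cosh(tY_i)}\le\mathbb E\chi_i(Y_i)=\mathbb E[f(\xi)\xi_i].$$
The inequality holds because a nonincreasing and a nondecreasing function of $|Y_i|$ have nonpositive covariance. Each $b_i(t)$ is nondecreasing, so integrating along the path gives $T(b)\le\mathbb E[f(\xi)\,b\cdot\xi]\le\mathbb E|b\cdot\xi|$. ∎

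*Proof of the second item of Theorem 5.* Throughout, $o(1)$ refers to $k\to\infty$ and is uniform in $n\ge k$ and in the population. Let $\Lambda=n/k+\frac14\ln n$, which tends to infinity. Define
$$w_i=\frac{\sqrt n}k+\frac1{2\sqrt i}+\mathbf 1_{i=1}\quad(i\le k),\qquad w_i=0\quad(i>k),\qquad u=\frac w{\|w\|_2}.$$
Expanding the square and using $\ln(n/k)=O(\sqrt{n/k})$ gives
$$\|w\|_2^2=\frac nk+\frac{\ln k}4+O\big(\sqrt{n/k}\big)=\Lambda+O(\sqrt\Lambda).$$
The largest coordinate of $u$ satisfies $u_1\le k^{-1/2}+3/(2\|w\|_2)=o(1)$. Since $A^\star\le T$, it suffices to prove the upper bound against $A^\star$ and the lower bound against $T$.

*Upper bound.* Let $f$ use the top $k$ votes and have guarantee $\rho>0$. Put $F_j=\sum_{i\le j}\mathbb E[f(\xi)\xi_i]$, so that $A_f(b^{j,\beta})/\beta\to F_j$ as $\beta\to0$. Comparing $f$ with the congress of size $j$ or $j-1$, whichever is odd, gives
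$$F_j\ge\rho m_j\ge\rho\sqrt{2(j-1)/\pi},\qquad F_k=F_n\ge\rho m_n\ge\rho\sqrt{2n/\pi}.$$
For $2\le j<k$ we have $(w_j-w_{j+1})\sqrt{j-1}=\frac1{4j}+O(j^{-2})$. Summation by parts now yields
$$\mathbb E[f(\xi)\,w\cdot\xi]=\sum_{j<k}(w_j-w_{j+1})F_j+w_kF_k\ge\rho\sqrt{\frac2\pi}\Big(\frac{\ln k}4+\frac nk-O(1)\Big).$$
The left side is at most $\|w\|_2\,\mathbb E|u\cdot\xi|$. Since $u_1=o(1)$ and $u\cdot\xi$ has variance one, the central limit theorem gives $\mathbb E|u\cdot\xi|=\sqrt{2/\pi}+o(1)$. Hence $\rho\le(1+o(1))\Lambda^{-1/2}$.

*Lower bound.* We have $w_1+\dots+w_j\ge\sqrt{j+1}$ for every $j\le n$. For $j\le k$, this follows from $\frac1{2\sqrt i}\ge\sqrt{i+1}-\sqrt i$. For $j>k$, the sum is at least $\sqrt n+1$. Lemma 3, (2), and summation by parts therefore give
$$T(b)\le\min\big\{1,\sqrt{2/\pi}\;w\cdot b\big\}.\tag{7}$$

Let $\tau=\sqrt{u_1}$ and $\delta=\sqrt{\pi/2}/\|w\|_2$, both $o(1)$. Consider the monotone rule
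$$f(x)=\max\{-1,\min\{1,\,u\cdot x/\tau\}\}.$$
Suppose first that $u\cdot b\le\delta$. Then $Z=u\cdot x$ has mean $o(1)$ and variance between $1-u_1\delta$ and $1$. The Berry–Esseen theorem states that the distribution function of a sum of independent variables with total variance $\sigma^2$ differs from that of the matching normal law by at most an absolute constant times $\sigma^{-3}$ times the sum of the third absolute central moments. Here that error is $O(u_1)=o(\tau)$, so
$$\Pr[|Z|\le\tau-2u_1]=\big(\sqrt{2/\pi}+o(1)\big)\tau.$$
On this event, changing one vote keeps $Z$ in $[-\tau,\tau]$, where $f$ is linear. By (1) and monotonicity,
$$\partial_iA_f(b)\ge\frac{u_i}\tau\Pr[|Z|\le\tau-2u_1]\ge\big(\sqrt{2/\pi}-o(1)\big)u_i.$$
This holds along the whole segment from $0$ to $b$, so $A_f(b)\ge(\sqrt{2/\pi}-o(1))\,u\cdot b$.

If $u\cdot b>\delta$, scale $b$ down until $u\cdot b=\delta$, which can only lower $A_f$. In both cases, (7) gives
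$$A_f(b)\ge(1-o(1))\sqrt{2/\pi}\,\min\{u\cdot b,\delta\}\ge(1-o(1))\frac{T(b)}{\|w\|_2}=(1-o(1))\frac{T(b)}{\sqrt\Lambda}.$$
This matches the upper bound. ∎
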